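# Optimal Diversity of Channel Aware Sparse Transmission under Noisy Reciprocity in TDD Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time division duplexing (TDD) link, both ends can use channel reciprocity to choose strong subcarriers without announcing their choice. The channel aware sparse transmission (CAST) scheme of Kim, Ji and Shim relies on this. The two ends, however, hold different noisy channel estimates, and we determine how much diversity survives. Suppose that the base station activates $k$ subcarriers, the mobile device monitors $\ell$ subcarriers, and they may first exchange $B$ bits. They succeed if they share an unfaded subcarrier. For an $L$-tap Rayleigh channel with pilots and data at comparable SNR, the optimal diversity order is exactly $\min\{L,k\ell 2^B\}$. We also find the optimal failure probability, up to constant factors, for all more accurate pilots. The converse rests on a Gaussian fixed-point inequality whose constant does not depend on the number of subcarriers or on their correlation. For CAST itself, the original selection rule has diversity order $1/2$, whereas the best rule using its $\tau$-close test has order $2\tau-1$.

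**Index Terms:** Ultra-reliable and low latency communications (URLLC), time division duplexing (TDD), channel reciprocity, diversity order.

## I. Introduction

URLLC leaves little time for control signaling and tolerates very few losses. TDD offers a way to save signaling, because two terminals that observe the same channel can derive the same decision from it.

CAST [1] applies this idea to the uplink grant. The base station sends the grant on $k$ out of $N$ subcarriers, chosen from the channel gains, and the device decodes it from the first $m$ samples. The chosen support also serves as the user ID, which the device recomputes from its own channel knowledge. A footnote in [1] observes that imperfect reciprocity can make the two computations differ. It suggests that the $\tau$-close test, which accepts index errors smaller than $\tau$, absorbs the difference. This raises a basic question: *when the two ends see the channel through independent noise, how much selection diversity can any pair of rules retain?*

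Several lines of work come close to this question. In limited-feedback selection, one terminal decides and informs the other. The diversity obtainable with fixed codebooks is studied in [2], and threshold rules with variable-length feedback in [3]. Two-way training with mismatched estimates has been analyzed for power control [4]. Agreement from correlated observations without communication is studied in [5]–[7], where the agreed value is not required to name a good channel. Quorum systems [8], [9] and blind rendezvous [10] guarantee that two choices intersect, but do not address the diversity obtainable from noisy gains. Topological arguments bound list sizes in replicable learning and rounding [11]–[13]. They exhibit one bad input or neighborhood, whereas a diversity bound needs the probability of the bad inputs. To our knowledge, none of this work determines the diversity when both ends adapt.

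The contributions of this paper are the following.

- We give a scheme in which the list sizes of the two ends multiply. It achieves diversity order $\min\{L,k\ell\}$ with no exchange at all.
- We prove a matching converse for all randomized and interactive schemes, and obtain the optimal failure probability up to constant factors (Theorem 1).
- We show that the $\tau$-close test cannot repair CAST while supports lie on an orthogonal comb and carry long IDs. With separated supports, it attains the optimal order $2\tau-1$ (Theorem 2).

Section II describes the model. Section III presents the scheme and its analysis, Section IV treats CAST, and Section V concludes. The proofs of the propositions are in the appendices.

Boldface letters denote vectors and matrices, $(\cdot)^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. We write $x^+=\max\{x,0\}$ and $[x]_0^1=\min\{x^+,1\}$. Positive constants $c$ and $C$ may depend on the system dimensions, but never on the fade threshold $\epsilon$ or the estimation error $\sigma$.

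## II. Noisy Reciprocity in TDD Systems

Let $\mathbf g\sim\mathcal{CN}(0,\mathbf I_L)$ be the tap vector, with $L\le N$. The response of subcarrier $i\in\{1,\dots,N\}$ is

$$h_i=\mathbf a_i^*\mathbf g,\qquad \mathbf a_i=L^{-1/2}\big(e^{\mathrm j2\pi (i-1)l/N}\big)_{l=0}^{L-1}. \tag{1}$$

Any $L$ of these unit vectors are linearly independent. The case $L=N$ is the i.i.d. Rayleigh model of [1]. Subcarrier $i$ is *faded* if $|h_i|\le\epsilon$, where $0<\epsilon\le1$.

The base station and the mobile device observe

$$\hat{\mathbf g}_B=\mathbf g+\sigma\mathbf e_B,\qquad \hat{\mathbf g}_M=\mathbf g+\sigma\mathbf e_M, \tag{2}$$

where $\mathbf g,\mathbf e_B,\mathbf e_M$ are independent $\mathcal{CN}(0,\mathbf I_L)$ vectors. Every estimated response is within

$$\delta=\sigma\max\{\|\mathbf e_B\|,\|\mathbf e_M\|\}$$

of the true one. Note that $\delta$ is independent of $\mathbf g$, and that $\mathrm E\,\delta^p\le C\sigma^p$ for each fixed $p>0$.

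A *$(k,\ell,Q)$ scheme* has three steps.

1. The terminals run a noiseless interactive protocol with at most $Q$ possible transcripts. An exchange of at most $B$ bits corresponds to $Q=2^B$, and $Q=1$ means no exchange.
2. The base station activates a set $\Omega$ of at most $k$ subcarriers.
3. The device monitors a set $\Gamma$ of at most $\ell$ subcarriers.

Each action may depend on the terminal's own estimate, the transcript so far, and private or shared randomness independent of (2). The limit $\ell$ models a decoding budget, or the fact that the monitored set is the device's address, as in CAST.

The scheme *fails* if $\Omega\cap\Gamma$ contains no unfaded subcarrier. Let $P_{\rm fail}$ be the probability of failure, and let $P^\star$ be its infimum over all schemes. Throughout,

$$d=k\ell Q .$$

For a fixed-rate, fixed-power transmission at SNR $\alpha$, we take $\epsilon^2\propto\alpha^{-1}$ and $\sigma^2\propto\alpha^{-\beta}$. Thus $\beta=1$ when pilots and data have comparable power. The *diversity order* is the limit of $-\log P_{\rm fail}/\log\alpha$ as $\alpha\to\infty$.

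## III. Channel-Aware Subcarrier Rendezvous

### A. System Description

Suppose that each end simply takes its strongest subcarriers. The two lists can then miss each other whenever several gains are nearly tied, even if all of them are large. Our scheme makes such ties harmless.

Arrange $k\ell$ subcarriers in $\ell$ rows of length $k$. The device monitors the best subcarrier of each row, and the base station activates the whole row that contains its best subcarrier. The sets always intersect, as in the grid protocol of [8]. Moreover, they intersect at a subcarrier that is almost the best of all $k\ell$.

To benefit fully from accurate pilots, we replace each fixed subcarrier in the grid by a threshold search. Let $r=\min\{d,L\}$. For $t=1,\dots,r$, *search $t$* scans subcarriers $1,\dots,L$ once in cyclic order, starting from $t$. It stops at the first subcarrier with $|h_i|>t\epsilon$, which we call its *candidate*. Its *margin* is

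$$\mu_t=\min\big\{\big||h_i|-t\epsilon\big| : i\text{ was scanned, including the candidate}\big\}.$$

If no subcarrier passes, the candidate is $t$ and $\mu_t=0$.

### B. Selection Operation

Fill an array of $Q$ pages, each with $\ell$ rows and $k$ columns, with the $r$ searches. Use every search at least once.

> **Algorithm 1: Grid rendezvous**
> 1. Each terminal computes all candidates and margins from its own estimate.
> 2. The device reports the page containing its largest margin. If $Q=1$, nothing is sent.
> 3. In each row of that page, the device monitors its candidate from the cell with the largest margin.
> 4. The base station finds the row of that page containing its own largest margin, and activates its candidates from all cells of that row.

### C. Performance Analysis

We first bound the failure probability of this scheme.

**Proposition 1.** *For every $\sigma>0$, Algorithm 1 satisfies*

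$$P_{\rm fail}\le C\big(\epsilon^{2L}+(\epsilon\sigma)^r+\sigma^{2r}\big). \tag{3}$$

*Proof.* See Appendix A. ∎

A general scheme can move both lists anywhere in the band as the channel changes, so one might expect it to do much better when $L$ is large. Our main technical result rules this out.

**Proposition 2.** *Let $N$ and $L$ be arbitrary, and let $\mathbf a_1,\dots,\mathbf a_N$ be any unit vectors in $\mathbb C^L$. Every $(k,\ell,Q)$ scheme satisfies*

$$P_{\rm fail}\ \ge\ \frac1{2d+2}\left(\frac{\epsilon\min\{\epsilon,\sigma\}}{208\,d^2}\right)^{d}. \tag{4}$$

*Proof.* See Appendix B. ∎

The proof shows that, for each channel, at most $d$ subcarriers are likely meeting points. These subcarriers change with the channel. A fixed-point argument finds channels whose own likely meeting points are weak or are about to be abandoned, and a Jacobian estimate bounds the probability of those channels. Since the $\mathbf a_i$ are arbitrary, (4) also covers antenna selection and every finite beam codebook.

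**Theorem 1.** *For the channel (1) and all $0<\sigma\le\epsilon\le1$,*

$$c\big(\epsilon^{2L}+(\epsilon\sigma)^{k\ell Q}\big)\ \le\ P^\star\ \le\ C\big(\epsilon^{2L}+(\epsilon\sigma)^{k\ell Q}\big). \tag{5}$$

*For every $\beta\ge1$, the optimal diversity order is*

$$\min\Big\{L,\ \frac{1+\beta}{2}\,k\ell Q\Big\}. \tag{6}$$

*Proof.* All subcarriers are faded when $\|\mathbf g\|\le\epsilon$, which has probability at least $\epsilon^{2L}/(e\,L!)$. Together with (4), this gives the lower bound in (5). In (3) we have $\sigma^{2r}\le(\epsilon\sigma)^r$. The latter equals $(\epsilon\sigma)^d$ if $r=d$, and is at most $\epsilon^{2L}$ if $r=L$. This proves (5), and (6) follows whenever $\sigma\le\epsilon$ at high SNR. In the remaining case, $\beta=1$ and $\sigma/\epsilon$ is a constant greater than one. The same upper and lower bounds are then both of order $\epsilon^{2r}$. ∎

Table I compares (6) with simpler strategies.

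**Table I.** Diversity orders for i.i.d. fading, with $\beta=1$, $Q=1$ and $N>k\ell$.

| Strategy | Diversity order | $k=\ell=4$ |
|---|---|---|
| Neither end adapts | $\min\{k,\ell\}$ | 4 |
| Only one end adapts | at most $\max\{k,\ell\}$ | at most 4 |
| Each end takes its strongest subcarriers | at most $(k+\ell-1)/2$ | at most 3.5 |
| Optimal scheme | $k\ell$ | 16 |

The first two rows follow by fading all subcarriers of a fixed set. For the third, the $k+\ell$ largest gains lie within $\sigma$ of one another, near $1$, with probability at least $c\sigma^{k+\ell-1}$. The estimation errors then split them into disjoint lists with probability at least $c$.

Theorem 1 also settles the case $k=\ell=1$ with $B$ exchanged bits. At $\beta=1$ the order is $\min\{L,2^B\}$, which ordinary index feedback already attains. Neither the base station's own estimate nor interaction increases it.

## IV. Results for CAST

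We now consider the acceptance test of [1]. The terminals compute supports $\omega_1<\dots<\omega_k$ and $\omega'_1<\dots<\omega'_k$ from their estimates. Their two rules may differ and may use private randomness. There is no exchange and no preassigned user key, and all users follow the same rules. We assume that the device detects the transmitted support correctly.

The supports *match* if $|\omega_j-\omega'_j|<\tau$ for all $j$. Let $P_{\rm mis}$ be the probability that they do not match. Let $P_{\rm fa}$ be the probability that a grant matches the support of another user with an independent channel. A grant is *lost* if the supports do not match or some $\omega_j$ is faded. In this section, diversity refers to the loss probability.

### A. Orthogonal Supports

Let $m$ divide $N$. Two distinct subcarriers are orthogonal over the first $m$ samples exactly when their indices are congruent modulo $N/m$. We call a support within one residue class a *comb support*. The rule of [1] takes the $k$ strongest subcarriers in the class of the strongest one.

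**Proposition 3.** *If both rules output comb supports and $\tau\le N/(2m)$, then*

$$P_{\rm mis}\ \ge\ (1-NP_{\rm fa})\,\frac{\sigma}{1.2+5\sigma}. \tag{7}$$

*Proof.* See Appendix C. ∎

The reason is that a comb support can move within the tolerance only by a rigid shift. Its shape must be agreed exactly, and the shift alone carries at most $\log_2N$ bits of identity.

### B. Separated Supports

We can remove this rigidity by asking only that the subcarriers be at least $2N/m$ apart, cyclically. For $m>2$, the corresponding partial Fourier matrix has squared condition number at most $(3m-2)/(m-2)$ by [14], so the early samples remain well conditioned. Put

$$w=2\tau-1,\qquad J=\lfloor N/k\rfloor-w-2N/m .$$

**Proposition 4.** *Let $L=N$, $\beta=1$, $\tau\ge2$ and $J\ge1$. There are rules with this separation whose loss probability is at most $C\epsilon^{2w}$, and for which $\limsup_{\alpha\to\infty}P_{\rm fa}\le(w/J)^k$.*

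*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $L=N$, $\beta=1$, $2\le\tau\le N/(2m)$, $\binom mk>N$ and $J\ge1$.*

1. *The selection rule of [1] has diversity order $1/2$. No comb rules with $\limsup NP_{\rm fa}<1$ have a larger order.*
2. *The optimal diversity order over all rules is $2\tau-1$, and the rules of Proposition 4 attain it.*

*Proof.* The bound for general comb rules is (7). By symmetry, the output of the rule of [1] is uniform over the $(N/m)\binom mk$ comb supports. A comb support matches only its own shifts among comb supports (Appendix C), hence at most $2\tau-1\le N/m$ of them. Thus $P_{\rm fa}\le1/\binom mk$, and (7) applies.

In the other direction, a mismatch under this rule requires two true gains to be within $2\delta$ of each other. This has probability at most $C\sigma$. A fade has probability at most $N\epsilon^2$. This proves the first statement.

For the second, a successful grant requires $\omega_1$ to be unfaded and to lie among the $w$ positions around $\omega'_1$. These choices form a $(1,w,1)$ scheme, so (4) bounds the order by $w$. Proposition 4 attains it. ∎

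### C. Numerical Evaluation

Table II evaluates (7) for the rule of [1] with $N=1024$, $m=128$, $k=6$ and any $\tau\le4$. Here $NP_{\rm fa}<10^{-6}$. The entries are proved bounds, not simulations.

**Table II.** Lower bounds on the ID mismatch probability.

| Estimation SNR $\sigma^{-2}$ | 10 dB | 30 dB | 50 dB | 98 dB |
|---|---|---|---|---|
| $P_{\rm mis}\ge$ | $0.11$ | $0.023$ | $2.6\times10^{-3}$ | $1.04\times10^{-5}$ |

A reliability target of $10^{-5}$ therefore needs an estimation SNR above 98 dB. The simulations in [1] report a small loss with estimated channels, but do not state that the two ends select their supports from independent estimates. For the same dimensions and $\tau=2$, Proposition 4 gives diversity order $3$ with a limiting $P_{\rm fa}$ below $10^{-10}$.

## V. Conclusion

With pilots and data at comparable SNR, the diversity available from reciprocity is the product of the two list sizes and the number of transcripts, capped by the number of taps. For CAST, the order $1/2$ comes from combining long channel-derived IDs with exact orthogonality, and separated supports remove this limit.

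Our constants are not optimized, and Proposition 4 is an asymptotic construction. We have not determined the optimal order for $\beta<1$, or for general lists that must share several unfaded subcarriers.

## Appendix A: Proof of Proposition 1

Suppose that each response changes by at most $u<\mu_t$. Then search $t$ makes the same comparisons and returns the same candidate, and its margin falls by at most $u$. If $u\ge\mu_t$, the last statement is trivial. By symmetry, estimated and true margins differ by at most $\delta$.

Let $\mu=\max_t\mu_t$ be the largest true margin. Each of the three choices in Algorithm 1 loses at most $2\delta$:

- The reported page contains a cell of true margin at least $\mu-2\delta$.
- The base station's row contains a cell of true margin at least $\mu-4\delta$.
- The device's cell in that row has true margin at least $\mu-6\delta$.

If $\mu>7\delta$, both terminals compute the true candidate of this last cell, and that candidate is unfaded. Hence $P_{\rm fail}\le\mathrm P(\mu\le7\delta)$.

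We claim that, for every $u>0$,

$$\mathrm P(\mu\le u)\le C\big(\epsilon^{2L}+(\epsilon u)^r+u^{2r}\big). \tag{8}$$

Every subset of $h_1,\dots,h_L$ has a bounded joint density, so it suffices to bound volumes.

First let $u\ge\epsilon/2$. Search $t$ starts at subcarrier $t$, so $\mu_t\le u$ implies $|h_t|\le t\epsilon+u\le(2r+1)u$. This holds for all $t\le r$ with probability at most $Cu^{2r}$.

Now let $u<\epsilon/2$. All $L$ gains are at most $r\epsilon$ with probability at most $C\epsilon^{2L}$. Otherwise every search stops. Then $\mu\le u$ implies that, for each $t\le r$, one of $h_1,\dots,h_L$ lies in the annulus $\{z:||z|-t\epsilon|\le u\}$. These annuli are disjoint and have areas $4\pi t\epsilon u$. Thus $r$ distinct responses are involved, and a union bound gives $C(\epsilon u)^r$. This proves (8).

Substituting $u=7\delta$ and averaging over $\delta$ gives (3). ∎

## Appendix B: Proof of Proposition 2

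We first prove a Gaussian inequality. Its proof combines Brouwer's theorem with a Kac–Rice type count [15]. The randomly perturbed least-squares map is a device also used in posterior sampling [16].

**Lemma 1.** *Let $\mathbf a_1,\dots,\mathbf a_N\in\mathbb C^L$ be unit vectors, and let $0<b\le1$ and $\Lambda\ge1/b$. Let $\chi_1,\dots,\chi_N:\mathbb C^L\to[0,1]$ be $\Lambda$-Lipschitz functions such that*

*(i) at every point, at most $d$ of them are nonzero;*

*(ii) $\chi_i(\mathbf g)=0$ whenever $|\mathbf a_i^*\mathbf g|\le b$.*

*Then, for $\mathbf g\sim\mathcal{CN}(0,\mathbf I_L)$,*

$$\mathrm P\big(\max_i\chi_i(\mathbf g)<1\big)\ \ge\ \Big(\frac{b}{13\sqrt d\,\Lambda}\Big)^d .$$

*Proof.* Let $Z$ be the open set where $\max_i\chi_i<1$. On $Z$, define

$$x_i=\frac{\chi_i}{1-\chi_i},\qquad s_i=\frac{x_i}{b}.$$

Let $\mathbf V=\mathbf V(\mathbf g)$ be the $N\times L$ matrix with rows $s_i\mathbf a_i^*$, and let $\mathbf v=\mathbf V\mathbf g$. By (ii),

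$$|v_i|\ge x_i. \tag{9}$$

For $\boldsymbol\xi\in\mathbb C^N$, define the locally Lipschitz map

$$G_{\boldsymbol\xi}(\mathbf g)=\mathbf g+\mathbf V^*(\mathbf V\mathbf g-\boldsymbol\xi),\qquad \mathbf g\in Z .$$

*Step 1: $G_{\boldsymbol\xi}$ maps $Z$ onto $\mathbb C^L$.* Fix $\mathbf y\in\mathbb C^L$, and choose $R>0$ with $R^2>\|\mathbf y\|^2+\|\boldsymbol\xi\|^2$. Put $\tilde x_i=\min\{\chi_i/(1-\chi_i),R\}$, with $\tilde x_i=R$ where $\chi_i=1$. The corresponding matrix $\tilde{\mathbf V}$ is continuous on all of $\mathbb C^L$. Let

$$\Phi(\mathbf g)=(\mathbf I+\tilde{\mathbf V}^*\tilde{\mathbf V})^{-1}(\mathbf y+\tilde{\mathbf V}^*\boldsymbol\xi).$$

The pair $(\Phi,\tilde{\mathbf V}\Phi)$ is the orthogonal projection of $(\mathbf y,\boldsymbol\xi)$ onto the graph of $\tilde{\mathbf V}$. Therefore $\|\Phi\|^2+\|\tilde{\mathbf V}\Phi\|^2<R^2$.

By Brouwer's theorem, $\Phi$ has a fixed point $\mathbf g$ in the ball of radius $R$. At this point, (ii) gives $\tilde x_i\le|(\tilde{\mathbf V}\mathbf g)_i|<R$ for all $i$. The truncation is thus inactive, so $\mathbf g\in Z$ and $G_{\boldsymbol\xi}(\mathbf g)=\mathbf y$.

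*Step 2: change of variables.* Let $\gamma_n$ be the density of $\mathcal{CN}(0,\mathbf I_n)$. For a locally Lipschitz map $G$, the area formula [17] states that

$$\int_Z\gamma_L(G(\mathbf g))\,|\det DG(\mathbf g)|\,\mathrm d\mathbf g=\int\gamma_L(\mathbf y)\,\#G^{-1}(\mathbf y)\,\mathrm d\mathbf y,$$

where $DG$ is the real Jacobian matrix. For $G=G_{\boldsymbol\xi}$, the right side is at least $1$ by Step 1.

Multiply by $\gamma_N(\boldsymbol\xi)$, integrate over $\boldsymbol\xi$, and exchange the integrals. For fixed $\mathbf g$, substitute $\boldsymbol\xi=\mathbf v+\boldsymbol\eta$. Then $G_{\boldsymbol\xi}(\mathbf g)=\mathbf g-\mathbf V^*\boldsymbol\eta$, and the cross terms cancel in

$$\|G_{\boldsymbol\xi}(\mathbf g)\|^2+\|\boldsymbol\xi\|^2=\|\mathbf g\|^2+\|\mathbf v\|^2+\boldsymbol\eta^*(\mathbf I+\mathbf V\mathbf V^*)\boldsymbol\eta .$$

We obtain

$$1\le\int_Z\gamma_L(\mathbf g)\,\frac{e^{-\|\mathbf v\|^2}}{\det(\mathbf I+\mathbf V^*\mathbf V)}\;\mathrm E_{\boldsymbol\eta}|\det DG_{\boldsymbol\xi}(\mathbf g)|\;\mathrm d\mathbf g, \tag{10}$$

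where $\boldsymbol\eta\sim\mathcal{CN}(0,(\mathbf I+\mathbf V\mathbf V^*)^{-1})$. The derivative is taken with $\boldsymbol\xi$ fixed and then evaluated at $\boldsymbol\xi=\mathbf v+\boldsymbol\eta$.

*Step 3: the Jacobian.* At almost every $\mathbf g\in Z$, all $s_i$ are differentiable. Fix such a point and let $T=\{i:s_i>0\}$, so that $|T|\le d$. For $i\notin T$, the function $s_i$ is at a minimum, so $Ds_i=0$. Hence

$$DG_{\boldsymbol\xi}[\mathbf u]=\mathbf u+\sum_{i\in T}\mathbf a_i\big(s_i^2\,\mathbf a_i^*\mathbf u+(v_i-\eta_i)\,Ds_i[\mathbf u]\big).$$

Put $c_i=(1+s_i^2)^{1/2}$ and write this map as $\mathbf I+\mathbf U\mathbf W$. Here $\mathbf U$ is the real form of the complex matrix with columns $c_i\mathbf a_i$, $i\in T$. The matrix $\mathbf W$ stacks the real $2\times2L$ blocks

$$\mathbf W_i\mathbf u=c_i^{-1}\big(s_i^2\,\mathbf a_i^*\mathbf u+(v_i-\eta_i)\,Ds_i[\mathbf u]\big).$$

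Apply the Cauchy–Binet formula and the Cauchy–Schwarz inequality to $[\,\mathbf I\ \ \mathbf U\,][\,\mathbf I\ \ \mathbf W^{\mathsf T}]^{\mathsf T}$. This gives

$$|\det DG_{\boldsymbol\xi}|\le\det(\mathbf I+\mathbf U\mathbf U^{\mathsf T})^{1/2}\det(\mathbf I+\mathbf W\mathbf W^{\mathsf T})^{1/2}. \tag{11}$$

The first factor equals the complex determinant of $\mathbf I+\mathbf V^*\mathbf V+\sum_{i\in T}\mathbf a_i\mathbf a_i^*$. Adding $\mathbf a_i\mathbf a_i^*$ to a matrix $\succeq\mathbf I$ at most doubles its determinant. So the first factor is at most $2^{|T|}\det(\mathbf I+\mathbf V^*\mathbf V)$.

By Fischer's inequality, the second factor is at most $\prod_{i\in T}\det(\mathbf I_2+\mathbf W_i\mathbf W_i^{\mathsf T})^{1/2}$. Put $\kappa_i=|v_i-\eta_i|\,\|Ds_i\|$. The block $\mathbf W_i$ is a map of norm at most $s_i$ plus a map of real rank at most one and norm $\kappa_i/c_i$. Its two singular values are therefore at most $s_i+\kappa_i/c_i$ and $s_i$. It follows that

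$$\det(\mathbf I_2+\mathbf W_i\mathbf W_i^{\mathsf T})^{1/2}\le(c_i+\kappa_i/c_i)\,c_i=1+s_i^2+\kappa_i .$$

Since $b\le1$ and $\Lambda\ge1/b$, both $1+s_i^2$ and $\|Ds_i\|$ are at most $(1+x_i)^2\Lambda/b$. By (9),

$$1+s_i^2+\kappa_i\le\frac\Lambda b\,(1+|v_i|)^3(1+|\eta_i|). \tag{12}$$

*Step 4: averaging.* Each $\eta_i$ has variance at most $1$, so $\mathrm E|\eta_i|^{2d}\le d!\le d^d$. Hölder's inequality gives

$$\mathrm E\prod_{i\in T}(1+|\eta_i|)\le(2\sqrt d)^{|T|}.$$

Also, $(1+t)^3e^{-t^2}<3.1$ for all $t\ge0$. By (11) and (12), the integrand in (10) is at most $\gamma_L(\mathbf g)(13\sqrt d\,\Lambda/b)^d$. The lemma follows. ∎

*Proof of Proposition 2.* The terminals can add private noise to their estimates, so it suffices to treat $\sigma\le\epsilon$. We may also fix the shared randomness. Define

$$q_i(\mathbf g)=\mathrm P(i\in\Omega\cap\Gamma\mid\mathbf g).$$

We need two properties of these functions. The first is

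$$\sum_i\sqrt{q_i(\mathbf g)}\le\sqrt d, \tag{13}$$

which is akin to the load bound for quorum systems [9]. Given $\mathbf g$, the data of the two terminals are independent. The event that the transcript equals $t$ is the intersection of one event for each terminal, so their data remain independent given $t$.

Let $\pi_t$ be the probability of transcript $t$ given $\mathbf g$. Let $X_{ti}$ and $Y_{ti}$ be the probabilities of $i\in\Omega$ and $i\in\Gamma$ given $(\mathbf g,t)$. Then $q_i=\sum_t\pi_tX_{ti}Y_{ti}$, with $\sum_iX_{ti}\le k$ and $\sum_iY_{ti}\le\ell$. Therefore

$$\sum_i\sqrt{q_i}\le\sum_t\sqrt{\pi_t}\sum_i\sqrt{X_{ti}Y_{ti}}\le\sqrt{k\ell}\sum_t\sqrt{\pi_t}\le\sqrt{k\ell Q}.$$

The second property is that $\sqrt{q_i}$ is $(1/\sigma)$-Lipschitz. Let $p_{\mathbf g}$ be the joint density of the two estimates given $\mathbf g$. Then $q_i(\mathbf g)=\int\phi_i\,p_{\mathbf g}$ for a function $0\le\phi_i\le1$ that does not depend on $\mathbf g$. The triangle inequality in $L^2$ gives

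$$\big(\sqrt{q_i(\mathbf g)}-\sqrt{q_i(\mathbf g')}\big)^2\le\int\big(\sqrt{p_{\mathbf g}}-\sqrt{p_{\mathbf g'}}\big)^2=2-2e^{-\|\mathbf g-\mathbf g'\|^2/(2\sigma^2)}\le\frac{\|\mathbf g-\mathbf g'\|^2}{\sigma^2}.$$

Now set

$$z_i=\sqrt d\,\min\Big\{\sqrt{q_i},\ \big(2|h_i|/\epsilon-1\big)^+\Big\},\qquad \chi_i=\big[(2d+2)z_i-2d\big]_0^1 .$$

By (13), $\sum_iz_i\le d$. For unfaded subcarriers, $z_i^2=d\,q_i$. Thus

$$\mathrm P(\text{success}\mid\mathbf g)\le\frac1d\sum_iz_i^2\le\max_iz_i . \tag{14}$$

We check the hypotheses of Lemma 1. The function $\chi_i$ is positive only if $z_i>d/(d+1)$, which can hold for at most $d$ indices. It vanishes if $|h_i|\le b:=\epsilon/2$. Finally, $z_i$ is $(2\sqrt d/\sigma)$-Lipschitz, so $\chi_i$ is Lipschitz with constant $\Lambda:=8d^{3/2}/\sigma\ge1/b$.

By the lemma, all $\chi_i$ are below $1$ with probability at least $(\epsilon\sigma/(208d^2))^d$. On this event, $\max_iz_i<1-1/(2d+2)$. By (14), the conditional failure probability is then at least $1/(2d+2)$, which proves (4). ∎

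## Appendix C: Proof of Proposition 3

Suppose that two comb supports match. The differences $\omega_j-\omega'_j$ are congruent modulo $N/m$, and they differ from one another by at most $2\tau-2<N/m$. They are therefore equal, and the two supports have the same *shape* $S=(\omega_j-\omega_1)_{j\le k}$.

Let $p_S$ and $p'_S$ be the probabilities of shape $S$ at the two terminals. Let $u_{S,x}$ be the probability that the supports match and that the base station has shape $S$ with $\omega_1=x$. Put $u_S=\sum_xu_{S,x}$.

The base station chooses $(S,x)$ with probability at least $u_{S,x}$. A device chooses a support matching $(S,x)$ with probability at least $u_{S,x}$. Hence

$$P_{\rm fa}\ge\sum_{S,x}u_{S,x}^2\ge\frac1N\sum_Su_S^2 .$$

The nonnegative numbers $p_S-u_S$ sum to $P_{\rm mis}$, as do the numbers $p'_S-u_S$. Since $p_Sp'_S-u_S^2\le(p_S-u_S)+(p'_S-u_S)$, we get

$$\sum_Sp_Sp'_S\le NP_{\rm fa}+2P_{\rm mis}. \tag{15}$$

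We now use the rotation argument of [7]. After normalization, the two estimates are standard Gaussian vectors with correlation $\cos\theta_0=1/(1+\sigma^2)$. Let $n$ be the least odd integer with $\theta:=\pi/(2n)\le\theta_0$, and put $\lambda^2=\cos\theta_0/\cos\theta$. With independent standard complex Gaussian vectors $\mathbf x,\mathbf x',\mathbf w_0,\dots,\mathbf w_n$, define

$$\mathbf y_j=\lambda\big(\mathbf x\cos j\theta+\mathbf x'\sin j\theta\big)+\sqrt{1-\lambda^2}\,\mathbf w_j,\qquad 0\le j\le n .$$

Each consecutive pair has the law of the normalized estimates, while $\mathbf y_0$ and $\mathbf y_n$ are independent. Apply the base station's rule for even $j$ and the device's rule for odd $j$. If the two end shapes differ, some consecutive pair does not match. Thus $1-\sum_Sp_Sp'_S\le nP_{\rm mis}$. Together with (15), this gives

$$1-NP_{\rm fa}\le(n+2)P_{\rm mis}.$$

Finally, $\tan\theta_0\ge\sqrt2\,\sigma$ and $1/\theta_0\le\cot\theta_0+2/\pi$. Hence $n+2\le\pi/(2\theta_0)+4\le1.2/\sigma+5$, which proves (7). ∎

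## Appendix D: Proof of Proposition 4

We use a continuous hash of the channel as the ID, and slide it to a fixed position as any subcarrier approaches a fade. For $1\le j\le k$, let $o_j=(j-1)\lfloor N/k\rfloor+\tau$ and

$$f_j(\mathbf h)=J\,e^{-|h_j|^2}\Big[\epsilon^{-1/2}\min_i|h_i|-1\Big]_0^1 .$$

Each $f_j$ is Lipschitz in the maximum norm, with constant at most $2J/\sqrt\epsilon$. The rules are as follows.

- The device uses $\omega'_j=o_j+\lceil f_j\rceil$, evaluated at its own estimate.
- If all its estimated gains exceed $\sqrt\epsilon/2$, the base station uses the same formula with its own estimate.
- Otherwise, the base station takes as $\omega_j$ its strongest subcarrier among the $w$ indices with $|i-o_j|<\tau$.

The $j$th subcarrier always lies between $(j-1)\lfloor N/k\rfloor+1$ and $j\lfloor N/k\rfloor-2N/m$. This gives the required separation.

We may assume $\epsilon\le1/16$. Since $\sigma\le C\epsilon$, Markov's inequality for $\delta^{4w}$ shows that $\delta>\sqrt\epsilon/(4J)$ has probability at most $C\epsilon^{2w}$. Suppose from now on that $\delta\le\sqrt\epsilon/(4J)$.

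If the base station uses the formula, all true gains exceed $\sqrt\epsilon/4\ge\epsilon$. The two values of $f_j$ differ by at most $2\delta\cdot2J/\sqrt\epsilon\le1$. Hence $|\omega_j-\omega'_j|\le1<\tau$, and the grant succeeds.

In the other case, the device's smallest estimated gain is at most $\sqrt\epsilon/2+2\delta\le\sqrt\epsilon$. Then $\omega'_j=o_j$, and the supports match. If $\omega_j$ is faded, all $w$ true gains in its window are at most $\epsilon+2\delta$. This happens for some $j$ with probability at most $k\,\mathrm E(\epsilon+2\delta)^{2w}\le C\epsilon^{2w}$.

As $\alpha\to\infty$, with probability tending to one, both terminals use the formula and the clipped factor equals $1$. The variables $e^{-|h_j|^2}$ are independent and uniform on $(0,1)$. Each terminal's offsets from $(o_1,\dots,o_k)$ therefore converge in law to the uniform distribution on $\{1,\dots,J\}^k$. Two independent such vectors match with probability at most $(w/J)^k$. ∎

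## References

[1] W. Kim, H. Ji, and B. Shim, "Channel aware sparse transmission for ultra low-latency communications in TDD systems," arXiv:1910.03255, 2019.

[2] D. J. Love and R. W. Heath Jr., "Necessary and sufficient conditions for full diversity order in correlated Rayleigh fading beamforming and combining systems," *IEEE Trans. Wireless Commun.*, vol. 4, 2005.

[3] E. Koyuncu, X. Zou, and H. Jafarkhani, "Interleaving channel estimation and limited feedback for point-to-point systems with a large number of transmit antennas," arXiv:1808.05410, 2018.

[4] V. Aggarwal and A. Sabharwal, "Bits about the channel: Multi-round protocols for two-way fading channels," arXiv:0909.1011, 2009.

[5] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[6] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," arXiv:1007.2315, 2010.

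[7] G. Kindler, N. Kirshner, and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," *Israel J. Math.*, vol. 225, 2018.

[8] S. Y. Cheung, M. H. Ammar, and M. Ahamad, "The grid protocol: A high performance scheme for maintaining replicated data," *IEEE Trans. Knowl. Data Eng.*, vol. 4, 1992.

[9] M. Naor and A. Wool, "The load, capacity, and availability of quorum systems," *SIAM J. Comput.*, vol. 27, 1998.

[10] S. Chen, A. Russell, A. Samanta, and R. Sundaram, "Deterministic blind rendezvous in cognitive radio networks," arXiv:1401.7313, 2014.

[11] Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," in *Proc. IEEE FOCS*, 2023.

[12] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran, "Neighborhood variants of the KKM lemma, Lebesgue covering theorem, and Sperner's lemma on the cube," arXiv:2306.12593, 2023.

[13] A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak, "Tight list replicability bounds via a novel sphere covering theorem," arXiv:2606.06148, 2026.

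[14] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," arXiv:1408.1681, 2014.

[15] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[16] J. M. Bardsley, A. Solonen, H. Haario, and M. Laine, "Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems," *SIAM J. Sci. Comput.*, vol. 36, 2014.

[17] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, Sec. 3.3. CRC Press, 1992.
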